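# A Short Analysis of Distributed Adaptive Sampling for Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel matrix on $n$ points has $n^2$ entries, too many to compute or store when $n$ is large. The SQUEAK and DISQUEAK algorithms of Calandriello, Lazaric and Valko replace it by a small dictionary, which they resample repeatedly using ridge leverage scores (RLS) estimated from the dictionary itself. Existing analyses of this feedback apply the matrix Freedman inequality, dominate its random variance by independent variables, and then apply a second matrix inequality. In this paper, we derive both the accuracy and the size guarantee from one supermartingale. The proof rests on the generating function of the binomial distribution and on the inequalities of Jensen and Markov, and it assumes no matrix concentration result. It covers every merge tree and lowers the oversampling constant from 39 to 9. We also show that the published size bound needs a logarithmic floor when the effective dimension is close to zero, and we prove it in that corrected form.

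## 1 Introduction

The quadratic size of the kernel matrix is the main obstacle to using kernel methods on large datasets. Nyström methods avoid it by keeping a weighted subset of the points, called a dictionary. Uniform sampling [2] is cheap, but it needs a large dictionary when a few points matter much more than the rest. Alaoui and Mahoney [1] showed that RLS sampling needs only about as many points as the *effective dimension*, but exact RLS require the full matrix. Musco and Musco [9] estimate them recursively, using several passes over the data.

Calandriello, Lazaric and Valko [3] need a single pass. Their algorithms, SQUEAK and its distributed version DISQUEAK, merge dictionaries and thin the result using scores estimated from the surviving points. Their main theorem says that all the resulting dictionaries are accurate and small.

The proof is difficult because each sampling probability depends on earlier random choices. The same difficulty arises in the streaming sparsifier of Kelner and Levin [6]. The shortest treatments we know are those of Pachocki [10] and of Kyng, Pachocki, Peng and Sachdeva [7]. Like [3], they have three stages. They apply the matrix Freedman inequality [11] to the error, bound its predictable quadratic variation by a sum of independent matrices, and apply the matrix Chernoff inequality [12] to that sum. In [3], a further dominance argument then bounds the dictionary size.

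In this paper, we replace these stages by one application of Jensen's inequality per random draw. First, when a point held in $q$ copies at sampling probability $p$ is thinned, the quantity $(1+c/p)^q$ keeps its expectation, for any constant $c$ and however the new probability was chosen. Second, a trace exponential built from these quantities is concave in each of them, so it is a supermartingale. Third, one choice of its parameters bounds the approximation error, and its $1\times1$ case bounds the size.

This trace exponential is a version of the pessimistic estimator for Tropp's matrix Chernoff bound [12]. The idea of using its concavity to carry that bound through a dependent process is due to Harvey and Olver [5], who applied it to pipage rounding. The concavity we need is a rank-one case of Lieb's theorem [8], and we prove it directly in a few lines. Our contribution is to fit adaptive resampling into this method. The deterministic Lemmas 1 and 2 are essentially those of [3], and we reprove them as well.

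## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The relation $\pm X\preceq Y$ is meant for both signs. Throughout, $\gamma>0$ and $\varepsilon,\delta\in(0,1)$.

**Kernel.** Let $K$ be the kernel matrix of a fixed dataset of $n$ points. Only inner products matter, so we take the feature vectors $\phi_1,\dots,\phi_n\in\mathbb R^n$ to be the columns of $K^{1/2}$. For $D\subseteq[n]$, let $K_D$ be the corresponding principal submatrix, and let $A_D=\sum_{i\in D}\phi_i\phi_i^\top$. A point with $\phi_i=0$ contributes no error and is dropped by its first update, so we ignore such indices.

**Dictionaries.** Fix an integer $\bar q\ge1$. A dictionary $\mathcal I$ on $D$ gives each $i\in D$ a probability $p_i\in(0,1]$ and a number of copies $q_i\in\{0,\dots,\bar q\}$. Its weights are $w_i=q_i/(\bar qp_i)$, and $W=\operatorname{Diag}(w_i)$. Only points with $q_i>0$ are stored, and $|\mathcal I|$ is their number. The dictionary is *fresh* if $(p_i,q_i)=(1,\bar q)$ for all $i$, in which case $W=I$.

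**Definition 1.** Let $\Psi=(K_D+\gamma I)^{-1/2}K_D^{1/2}$. A dictionary on $D$ is *$\varepsilon$-accurate* if its projection error satisfies $\|\Psi(W-I)\Psi^\top\|\le\varepsilon$.

**Definition 2.** The RLS of $i\in D$ and the effective dimension of $D$ are
$$\tau_{D,i}=\big[K_D(K_D+\gamma I)^{-1}\big]_{ii},\qquad d_D=\sum_{i\in D}\tau_{D,i}.$$

We use both definitions in feature space.

**Lemma 1.** *For $i\in D$, let $b_i=(A_D+\gamma I)^{-1/2}\phi_i$.*

*(a) We have $\tau_{D,i}=\|b_i\|^2$ and $\sum_{i\in D}b_ib_i^\top\preceq I$. In particular, $\tau_{D,i}\le1$.*

*(b) The projection error equals $\|\sum_{i\in D}(w_i-1)b_ib_i^\top\|$. Hence $\varepsilon$-accuracy is equivalent to*
$$\pm\Big(\sum_{i\in D}w_i\phi_i\phi_i^\top-A_D\Big)\preceq\varepsilon(A_D+\gamma I).$$

*(c) If $i\in D\subseteq D'$, then $\tau_{D',i}\le\tau_{D,i}$ and $d_D\le d_{D'}$.*

## 3 Sequential RLS Sampling

Both algorithms of [3] are built on the following subroutine.

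> **Dict-Update.** The input is a dictionary on a set $D$.
> 1. For every $i$ with $q_i>0$, compute the estimate $\tilde\tau_i$ in Eq. 1 from the input dictionary.
> 2. For every such $i$, set $p_i'=\min\{\tilde\tau_i,p_i\}$, independently draw $q_i'\sim\operatorname{Bin}(q_i,p_i'/p_i)$, and replace $(p_i,q_i)$ by $(p_i',q_i')$.

To treat all their estimators together, we use parameters $r\in\{1,2\}$ and $\beta\in[1,2]$, and we set
$$\lambda=(1+(r-1)\varepsilon)\gamma,\qquad \alpha=\frac{1+(2r-1)\varepsilon}{1-\varepsilon}.$$
With $\bar A=\sum_{i\in D}w_i\phi_i\phi_i^\top$, $S=W^{1/2}$, and $k_i$ the $i$-th column of $K_D$, the estimate is
$$\tilde\tau_i=\beta(1-\varepsilon)\,\phi_i^\top(\bar A+\lambda I)^{-1}\phi_i
=\frac{\beta(1-\varepsilon)}{\lambda}\Big(K_{ii}-k_i^\top S(SK_DS+\lambda I)^{-1}Sk_i\Big).\tag{1}$$
The second form follows from the Woodbury identity and involves only stored points.

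**Lemma 2.** *Suppose the input is the union of two $\varepsilon$-accurate dictionaries on disjoint sets with union $D$, and at most $r$ of the two are not fresh. Then $\tau_{D,i}/\alpha\le\tilde\tau_i\le\beta\tau_{D,i}$.*

SQUEAK takes $r=\beta=1$ and starts from the empty dictionary $\mathcal I_0$. At step $t$, it adds point $t$ to $\mathcal I_{t-1}$ with the pair $(1,\bar q)$ and calls Dict-Update to obtain $\mathcal I_t$.

**Theorem 1.** *Let $\alpha=(1+\varepsilon)/(1-\varepsilon)$, and run SQUEAK on any dataset with an integer*
$$\bar q\ge\frac{9\alpha\log(2n/\delta)}{\varepsilon^2}.\tag{2}$$
*With probability at least $1-\delta$, every $\mathcal I_t$ is $\varepsilon$-accurate on $[t]$, and*
$$\max_{t\le n}|\mathcal I_t|\le s:=\max\Big\{3\bar q\,d_{[n]},\ \frac{\log(2n/\delta)}{\log3-2/3}\Big\}.$$
*On this event, the algorithm uses $O(s^2)$ space and $O(ns^3)$ time.*

The complexity bounds follow from the size bound, since each step inverts one matrix of order at most $s+1$. Kernel evaluations and random draws are counted at unit cost. The rest of Thm. 1 is a special case of Thm. 2, after which we explain the second term in the maximum.

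## 4 Distributed RLS Sampling

A *merge tree* is a full binary tree, fixed before the run, whose leaves partition $[n]$. For a node $v$, let $D_v$ be the union of the leaves below it, and write $\tau_{v,i}$ and $d_v$ for its RLS and effective dimension. DISQUEAK places a fresh dictionary at each leaf. At each internal node $v$, it applies Dict-Update to the union of the children's dictionaries and obtains $\mathcal I_v=\{(p_{v,i},q_{v,i})\}_{i\in D_v}$.

DISQUEAK takes $r=2$, so that $\alpha=(1+3\varepsilon)/(1-\varepsilon)$. The estimator analyzed in the appendix of [3] has $\beta=1$, while the one printed in its Eq. 5 has $\beta=1+\varepsilon$. We cover both.

**Theorem 2.** *Fix any dataset and a merge tree with $m$ internal nodes, $1\le m\le n$. Suppose each node has at most $r$ internal children, which is no restriction when $r=2$. Run the updates with the estimator in Eq. 1 and with $\bar q$ satisfying Eq. 2 for the corresponding $\alpha$. Let*
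$$\kappa=\log(3/\beta)-1+\beta/3,\qquad s_0=\kappa^{-1}\log(2m/\delta).$$
*With probability at least $1-\delta$, every $\mathcal I_v$ is $\varepsilon$-accurate on $D_v$, and every internal node satisfies*
$$|\mathcal I_v|\le\sum_{i\in D_v}q_{v,i}\le\max\{3\bar q\,d_v,\ s_0\}.$$

Here $\kappa>0.43$ for $\beta=1$, and $\kappa>1/14$ for all $\beta\in[1,2]$. With one point per leaf, each merge handles at most $2s$ points, where $s=\max\{3\bar qd_{[n]},s_0\}$. The total work is then $O(ns^3)$, and a balanced tree takes $O(s^3\log n)$ parallel time.

**Relation to the original statement.** Theorems 1 and 2 of [3] assume $\gamma>1$ and have 39 in place of 9 in Eq. 2. They state the size bound without $s_0$. For their $\bar q$, the inequality $\varepsilon^2(1-\varepsilon)\le4/27$ gives $3\bar q\ge789\log(2n/\delta)$. Our bound is therefore exactly their $3\bar qd_v$ whenever $d_v\ge1/50$, and for $\beta=1$ whenever $d_v\ge1/300$.

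The floor cannot simply be removed: Appendix C.5 shows that the bound $3\bar qd_v$ is false for very small $d_v$. The size argument in [3] ends with the failure probability $e^{-(3\log3-2)\bar qd_v}$, which is not small in that regime. Our Lemma 3(b) gives the same expression. Likewise, the size claim cannot include fresh leaves, whose sizes are set by the partition.

**Proof sketch.** Fix a node and list the binomial draws in its subtree one at a time. If $q'\sim\operatorname{Bin}(q,p'/p)$, then for every real $c$,
$$\mathbb E\Big(1+\frac c{p'}\Big)^{q'}=\Big(1+\frac{p'}p\cdot\frac c{p'}\Big)^q=\Big(1+\frac cp\Big)^q.\tag{3}$$
The adaptively chosen $p'$ cancels. For a symmetric matrix $H$ and unit vectors $u_i$, the potential
$$\operatorname{Tr}\exp\Big(H+\sum_iq_i\log(1+c_i/p_i)\,u_iu_i^\top\Big)$$
is concave in each $(1+c_i/p_i)^{q_i}$, so no draw increases its expectation. By Markov's inequality, a node is unlikely to have probabilities close to its RLS and still be inaccurate or too large. By Lemma 2, accurate children lead to such probabilities, and induction up the tree finishes the proof. Appendix C gives the details.

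## 5 Applications

The Nyström and kernel regression guarantees in [3] use the dictionary only through its $\varepsilon$-accuracy, so they hold with the smaller $\bar q$ of Eq. 2. The argument also proves the guarantee for the resparsification game of [7, Thm. 3.1], which includes the game of [10].

**Corollary 1.** *Let $a_i\in\mathbb R^n$ be finitely many nonzero vectors with $\sum_ia_ia_i^\top=I$, let $\mu>0$, and start with weights $w_i=1$. An adversary repeatedly picks an index $i$ with $w_i>0$ and a number $\pi\in(0,1]$ with $w_i\|a_i\|^2/\pi\le1/\mu$. The weight becomes $w_i/\pi$ with probability $\pi$, and $0$ otherwise. The probability that $\|\sum_iw_ia_ia_i^\top-I\|$ ever exceeds $\varepsilon$ is at most $2ne^{-\mu\varepsilon^2/3}$.*

## 6 Discussion

Table 1 lists the ingredients of the available proofs.

| Proof | Matrix inequalities assumed | Control of the quadratic variation | Size of SQUEAK's dictionaries |
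|---|---|---|---|
| Pachocki [10] | Freedman, Chernoff | game played to its end (fair coins only) | not treated |
| Kyng et al. [7] | Freedman, Chernoff | coupling with exponential variables | not treated |
| Calandriello et al. [3] | Freedman, Chernoff | stochastic dominance | second dominance argument |
| This paper | none | not needed | $1\times1$ case of the same potential |

*Table 1: Analyses of repeated leverage score sampling.*

The earlier proofs track the quadratic variation, which depends on the whole path of each weight and needs its own concentration argument. Our potential depends only on the current pairs $(p_i,q_i)$, and its initial value is deterministic. It also handles binomial draws directly, with no splitting into copies and no auxiliary random variables. A proof of Thm. 2 through [7] would keep the three stages described in Sect. 1. It would still need Lemmas 1 and 2, an induction over the tree, and a size argument.

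**Future developments.** As in [3], the data and the tree are fixed in advance, which makes the vectors $b_i$ deterministic. Goranci et al. [4] recently analyzed adversarially chosen streams in which each row is sampled once, using a Freedman inequality with a changing normalization. We do not know whether our potential extends to that setting.

## A Preliminaries (Proof of Lemma 1)

Let $\Phi$ and $B$ have columns $\phi_i$ and $b_i$ for $i\in D$, so that $K_D=\Phi^\top\Phi$ and $A_D=\Phi\Phi^\top$. Since $(A_D+\gamma I)\Phi=\Phi(K_D+\gamma I)$, we have
$$B^\top B=K_D(K_D+\gamma I)^{-1}=\Psi^\top\Psi,\qquad BB^\top=I-\gamma(A_D+\gamma I)^{-1}.$$
These identities give (a).

For (b), recall that $XY$ and $YX$ have the same nonzero eigenvalues. The symmetric matrices $\Psi(W-I)\Psi^\top$ and $B(W-I)B^\top$ therefore both have the nonzero eigenvalues of $(W-I)B^\top B$, so their norms agree. Multiplying $\pm B(W-I)B^\top\preceq\varepsilon I$ on both sides by $(A_D+\gamma I)^{1/2}$ gives the stated equivalence.

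For (c), $A_D\preceq A_{D'}$ implies $(A_{D'}+\gamma I)^{-1}\preceq(A_D+\gamma I)^{-1}$. Apply this to
$$\tau_{D,i}=\phi_i^\top(A_D+\gamma I)^{-1}\phi_i\quad\text{and}\quad d_D=n-\gamma\operatorname{Tr}(A_D+\gamma I)^{-1}.\qquad\blacksquare$$

## B Ridge Leverage Scores Estimation (Proof of Lemma 2)

A fresh dictionary has no error. Summing Lemma 1(b) over the dictionaries that are not fresh gives $\pm(\bar A-A_D)\preceq\varepsilon A_D+r\varepsilon\gamma I$. By the definition of $\lambda$,
$$(1-\varepsilon)(A_D+\gamma I)\preceq\bar A+\lambda I\preceq(1+(2r-1)\varepsilon)(A_D+\gamma I).$$
Inverting and substituting in Eq. 1 gives $\beta\tau_{D,i}/\alpha\le\tilde\tau_i\le\beta\tau_{D,i}$. The claim follows since $\beta\ge1$. $\blacksquare$

## C Proof of Thm. 1 and Thm. 2

SQUEAK follows the tree that starts from an empty leaf and attaches one single-point leaf at each step. This tree has $m=n$ internal nodes, each with at most one internal child. Thm. 1 thus follows from Thm. 2 with $r=\beta=1$ and from $d_{[t]}\le d_{[n]}$.

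**Thinning processes.** A *thinning process* on a finite set $D$ starts from the fresh dictionary and makes a bounded number of moves. Each move selects an index $i$ and a number $p'\in(0,p_i]$, depending arbitrarily on the past. It then replaces $(p_i,q_i)$ by $(p',q')$, where $q'\sim\operatorname{Bin}(q_i,p'/p_i)$ conditionally on the past and on this selection.

The following lemma is proved in Sects. C.2–C.4.

**Lemma 3.** *Fix nonzero vectors $b_i\in\mathbb R^n$, $i\in D$, with $\sum_ib_ib_i^\top\preceq I$. Let $\tau_i=\|b_i\|^2$ and $d=\sum_i\tau_i$. The final state of any thinning process satisfies the following bounds.*

*(a) For every $\alpha>0$,*
$$\mathbb P\Big(\Big\|\sum_i(w_i-1)b_ib_i^\top\Big\|>\varepsilon,\ \text{ and } p_i\ge\tau_i/\alpha\text{ for all }i\Big)\le2n\,e^{-\bar q\varepsilon^2/(3\alpha)}.$$

*(b) For every $\beta\in[1,2]$ and $s\ge3\bar qd$, with $\kappa$ as in Thm. 2,*
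$$\mathbb P\Big(\sum_iq_i>s,\ \text{ and } p_i\le\beta\tau_i\text{ whenever }q_i>0\Big)\le e^{-\kappa s}.$$

### C.1 From one node to the whole tree

Fix an internal node $v$. List the updates in its subtree with children before parents, and reveal the draws of each update one at a time. The estimates used in an update are positive and are determined before any of its draws. This is therefore a thinning process on $D_v$ with final state $\mathcal I_v$.

Consider the conditions
$$p_{v,i}\ge\tau_{v,i}/\alpha\quad\text{for all }i\in D_v,\tag{4}$$
$$p_{v,i}\le\beta\tau_{v,i}\quad\text{whenever }q_{v,i}>0.\tag{5}$$
Let $E_v$ be the event that both hold and yet $\mathcal I_v$ is not $\varepsilon$-accurate or has $\sum_iq_{v,i}>\max\{3\bar qd_v,s_0\}$. Apply Lemma 3 to the deterministic vectors $b_i$ that Lemma 1 associates with $D_v$. Using Eq. 2 and summing over the internal nodes,
$$\mathbb P\Big(\bigcup_vE_v\Big)\le m\Big[2n\Big(\frac\delta{2n}\Big)^3+\frac\delta{2m}\Big]\le\delta.\tag{6}$$

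Suppose that no $E_v$ occurs. We show by induction that every node is $\varepsilon$-accurate and satisfies Eq. 4. This holds at the leaves, where all weights and probabilities equal 1.

Let $v$ be an internal node whose children have both properties. By Lemma 2, each estimate computed at $v$ lies in $[\tau_{v,i}/\alpha,\ \beta\tau_{v,i}]$. If $i$ belongs to the child $v'$, then Lemma 1(c) gives
$$p_{v',i}\ge\tau_{v',i}/\alpha\ge\tau_{v,i}/\alpha.$$
Now $p_{v,i}=p_{v',i}$ if $i$ was already dropped, and $p_{v,i}=\min\{\tilde\tau_i,p_{v',i}\}$ otherwise. Hence Eqs. 4 and 5 hold at $v$. Since $E_v$ does not occur, $\mathcal I_v$ is $\varepsilon$-accurate and satisfies the size bound. This proves Thm. 2. $\blacksquare$

The initial dictionaries in [3] may also be produced by SQUEAK. To cover this option, include those runs in the tree, with the same $\bar q$, and count their updates in $m$. Their estimates also lie in the interval above, and Eq. 6 remains valid because $m\le2n$.

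### C.2 The potential

**Lemma 4.** *For a symmetric matrix $H$ and a unit vector $u$, the function $g(x)=\operatorname{Tr}\exp(H+(\log x)uu^\top)$ is increasing and concave on $(0,\infty)$.*

*Proof.* Let $H_t=H+tuu^\top$ and $f(t)=\operatorname{Tr}e^{H_t}$. The derivative formula for the matrix exponential,
$$\frac{d}{dt}e^{H_t}=\int_0^1e^{\eta H_t}uu^\top e^{(1-\eta)H_t}\,d\eta,$$
gives
$$f'(t)=u^\top e^{H_t}u>0,\qquad f''(t)=\int_0^1\big(u^\top e^{\eta H_t}u\big)\big(u^\top e^{(1-\eta)H_t}u\big)\,d\eta.$$
In an orthonormal eigenbasis of $H_t$, the squared coordinates of $u$ sum to 1. Concavity of $y\mapsto y^\eta$ therefore gives $u^\top e^{\eta H_t}u\le(u^\top e^{H_t}u)^\eta$ for $\eta\in[0,1]$. Applying this to both factors shows that $f''\le f'$. Hence $g(x)=f(\log x)$ is increasing, and $g''(x)=(f''-f')(\log x)/x^2\le0$. $\blacksquare$

**Lemma 5.** *Fix a symmetric matrix $H$ of any order, unit vectors $u_i$, and real numbers $c_i$. For a dictionary on $D$, let*
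$$Z=\operatorname{Tr}\exp\Big(H+\sum_iq_i\log(1+c_i/p_i)\,u_iu_i^\top\Big)$$
*if $p_i+c_i>0$ for all $i$, and let $Z=0$ otherwise. At the end of any thinning process,*
$$\mathbb E Z\le\operatorname{Tr}\exp\Big(H+\bar q\sum_ic_iu_iu_i^\top\Big).$$

*Proof.* Consider one move, and condition on the past and on the selected $i$ and $p'$. Let $Z$ and $Z'$ be the values before and after the move. If the new probabilities violate the positivity condition, then $Z'=0\le Z$.

Otherwise the old probabilities satisfy it too, because $p'\le p_i$. Set
$$M=(1+c_i/p_i)^{q_i},\qquad M'=(1+c_i/p')^{q'}.$$
After absorbing the terms with index $j\ne i$ into $H$, we have $Z=g(M)$ and $Z'=g(M')$, with $g$ as in Lemma 4. By Eq. 3, $\mathbb EM'=M$, so Jensen's inequality gives $\mathbb EZ'\le Z$.

The final expectation is thus at most the initial value. That value is either $0$ or $\operatorname{Tr}\exp(H+\bar q\sum_i\log(1+c_i)u_iu_i^\top)$. We conclude using $\log(1+c_i)\le c_i$ and the monotonicity in Lemma 4, one index at a time. $\blacksquare$

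### C.3 Bounding the projection error (Proof of Lemma 3(a))

Let $\mu=\bar q/\alpha$, $Q=\sum_ib_ib_i^\top$, and $Y=\sum_i(w_i-1)b_ib_i^\top$. For $\theta=\pm2\varepsilon/3$, let $Z_\theta$ be the final potential with
$$H=-\theta\mu Q,\qquad u_i=b_i/\|b_i\|,\qquad c_i=(e^\theta-1)\tau_i/\alpha.$$
Since $|\theta|\le1$, the exponential series gives $0\le e^\theta-1-\theta\le(e-2)\theta^2\le\varepsilon^2/3$. By Lemma 5 and $Q\preceq I$,
$$\mathbb EZ_\theta\le\operatorname{Tr}\exp\big(\mu(e^\theta-1-\theta)Q\big)\le n\,e^{\mu\varepsilon^2/3}.$$

On the event in (a), each $\xi_i=\tau_i/(\alpha p_i)$ lies in $(0,1]$. By convexity of the exponential,
$$1+c_i/p_i=1-\xi_i+\xi_ie^\theta\ge e^{\theta\xi_i}>0.$$
Therefore $q_i\log(1+c_i/p_i)\ge\theta q_i\xi_i=\theta\mu w_i\tau_i$, and the monotonicity in Lemma 4 gives
$$Z_\theta\ge\operatorname{Tr}e^{\theta\mu Y}.$$
Since $\|Y\|>\varepsilon$ on this event, $Z_\theta\ge e^{2\mu\varepsilon^2/3}$ for at least one sign of $\theta$. Markov's inequality, applied to each sign, bounds the probability by $2ne^{-\mu\varepsilon^2/3}$. $\blacksquare$

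### C.4 Space complexity bound (Proof of Lemma 3(b))

Apply Lemma 5 to $1\times1$ matrices, with $H=0$, $u_i=1$, and $c_i=(3-\beta)\tau_i$. Then
$$Z=\prod_i(1+c_i/p_i)^{q_i},\qquad\mathbb EZ\le e^{(3-\beta)\bar qd}\le e^{(1-\beta/3)s}.$$
On the event in (b), $1+c_i/p_i\ge3/\beta$ whenever $q_i>0$, so $Z\ge(3/\beta)^s$. Markov's inequality gives the bound $e^{-\kappa s}$. $\blacksquare$

### C.5 Necessity of the floor

This example is not needed for the theorems. Fix $\varepsilon$, $\gamma$ and $n$, and let $\rho=1-e^{-1/(4\alpha)}$ and $\delta=\rho^n/2$. Given any $\bar q$, take $K=\sigma I$ with $\sigma/(\sigma+\gamma)=1/(4\bar q)$. Every RLS equals $1/(4\bar q)$, so $3\bar qd_{[n]}=3n/4$.

Apply a single update to the fresh dictionary on $[n]$. This is DISQUEAK with two leaves, or SQUEAK when $n=1$. By Lemma 2, the points survive independently, each with probability at least
$$1-\Big(1-\frac1{4\alpha\bar q}\Big)^{\bar q}\ge\rho.$$
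With probability at least $\rho^n>\delta$, the resulting size is $n>3\bar qd_{[n]}$. For fixed $\varepsilon$, $n$ is of order $\log(1/\delta)$, so a floor of that order is unavoidable.

## D Applications (Proof of Corollary 1)

Indices with $\mu\|a_i\|^2>1$ can never be picked and contribute no error, so we omit them. On the remaining indices, the game is a thinning process with $\bar q=1$, where $p_i$ is the product of the numbers $\pi$ chosen so far for $i$. The rule of the game ensures that $p_i\ge\mu\|a_i\|^2$ at all times.

Stop when the error first exceeds $\varepsilon$, or after $T$ moves if that comes earlier. Lemma 3(a), with $b_i=a_i$ and $\alpha=1/\mu$, bounds the probability of a violation within $T$ moves by $2ne^{-\mu\varepsilon^2/3}$. Letting $T\to\infty$ completes the proof. $\blacksquare$
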